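# BEYOND f-DIVERGENCES: AN EXPONENTIAL SEPARATION AND A COMPLETENESS THEOREM FOR LOGIT GRADIENT FIELDS IN DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation trains a student by backpropagating a logit gradient field, usually that of an f-divergence. A recent alternative, m-RKL, modifies the reverse KL field so that its signs agree with the student-teacher probability gap. We show that such a change can decide whether a teacher is learned in polynomial time. For every fixed vocabulary of $V\ge3$ tokens, we construct teachers with bounded logits on $d$-dimensional Gaussian prompts that a small student learns by SGD with m-RKL in $\mathrm{poly}(d)$ steps. From f-divergence gradients observed under Gaussian noise of relative size $\sigma$, every architecture and optimizer stays at chance accuracy until (parameters × steps)$/\sigma^2$ is exponential in $d$. Without added noise, f-divergence SGD on the same small student, with bounded steps and random initialization, stays at chance for $\exp(\Omega(d^{1/3}))$ steps. For teachers with outputs in a fixed finite set, we characterize when one field can simulate another, and prove that m-RKL simulates every field with constant overhead. For arbitrary teachers with bounded log-probabilities, m-RKL with three padding tokens recovers any smooth statistic of $r$ teacher probabilities, at a cost exponential in $r$ and independent of $V$.

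## 1 INTRODUCTION

In on-policy distillation (OPD), a student generates its own trajectories and is corrected toward the teacher's next-token distributions (Agarwal et al., 2024). The correction usually comes from an f-divergence: forward KL (FKL), reverse KL (RKL), Jensen–Shannon (JS), or a skewed variant (Ko et al., 2024). Anonymous (2027) proposes to design the logit gradient directly. That work shows that FKL is the only f-divergence whose gradient always has the sign of the probability gap, and repairs the signs of RKL with a rebalancing factor. The resulting field, m-RKL, outperforms the divergences it is tested against. Its optimization guarantee, however, is that it is a descent direction for FKL, which gives no reason to prefer it to FKL itself.

Other recent analyses also leave FKL looking sufficient. Strauss et al. (2026) prove that RKL and JS can have vanishing logit gradients far from the teacher, while FKL cannot. Zucchet & Linderman (2026) note that f-divergences behave alike near a teacher that the student can represent. These results concern the logits at a given context, or a student that is already close. A student with shared parameters must also discover which features of the context matter. We therefore ask: *can one gradient field learn, in polynomial time, a teacher that no f-divergence can, and is there a strongest field?*

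The starting point is that an f-divergence gradient is a sum of terms, each involving one teacher probability. Its average over contexts depends only on the marginal law of each probability. Information carried by their joint arrangement is lost. The rebalancing factor of m-RKL couples the probabilities, and we prove that its averaged field determines their entire joint law.

The closest earlier work is that of Joshi et al. (2024). For learning sparse functions, they show that a loss acts through the space of label transformations spanned by its derivatives. They also show that the $\ell_1$ loss matches general statistical queries while the square loss need not. We borrow this viewpoint, along with the information and generative exponents of Ben Arous et al. (2021) and Damian et al. (2024). Our lower bounds use moment matching (Diakonikolas et al., 2017) and comparison with a teacher-independent run (Shamir, 2018; Abbe & Sandon, 2020). Panigrahi et al. (2025) show that teacher logits can expose features that hard labels hide. What is new here concerns labels that are probability vectors: an obstruction shared by *all* f-divergences, smooth or not, and its removal by sign correction. Our contributions are as follows.

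- For teachers with finitely many possible outputs, we prove a dichotomy. A family of fields either simulates a given admissible field with constant overhead, or is exponentially weaker on some teacher family under noisy gradients (Theorem 1).
- We prove that the averaged m-RKL field determines any compactly supported law of teacher outputs. Hence m-RKL simulates every field on finite output sets (Theorem 2).
- We separate m-RKL from all f-divergences at once. The lower bound holds for arbitrary learners under noisy gradients, and for bounded-step SGD on a single-index student without added noise (Theorem 3).
- For $V\ge4$, we show that every continuous sign-aligned field has an exponential advantage over f-divergences on some family, unless it is locally a rescaled FKL (Theorem 4).
- We extend the simulation to arbitrary teachers with bounded log-probabilities, for smooth statistics and with three padding tokens (Theorem 5).

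## 2 PRELIMINARIES

### 2.1 On-Policy Distillation and Logit Fields

Fix $V\ge3$, and let $\Delta$ be the set of probability vectors on $V$ tokens with positive entries. A context $s$ consists of a prompt $x$ and a prefix generated by the student. The teacher outputs $p(s)\in\Delta$ and the student outputs $q(s)=\mathrm{softmax}(z(s))$. A *field* is a map $G:\Delta\times\Delta\to\mathbb R^V$ with $\sum_kG_k=0$. It assigns to a parameter $\theta_i$ the gradient

$$\mathbb E_s\big\langle \partial z(s)/\partial\theta_i,\;G(p(s),q(s))\big\rangle. \tag{1}$$

A field is *sign-aligned* if $\operatorname{sign}G_k=\operatorname{sign}(q_k-p_k)$ always. It is *admissible* if it is continuous and $\langle G(p,q),\log q-\log p\rangle>0$ for $p\ne q$. Continuous sign-aligned fields are admissible.

The *error* of a student is $\mathbb E_s\mathrm{TV}(p(s),q(s))$. Its *accuracy* is the probability that its most likely token is also the teacher's. Both are measured on the student's own contexts.

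### 2.2 The f-Divergence Family and m-RKL

For convex $f$, put $g(u)=f(u)-uf'(u)$, with any fixed choice of subgradient at kinks. The field of the f-divergence is

$$G^f_k(p,q)=q_k\Big[g(p_k/q_k)-\sum_jq_j\,g(p_j/q_j)\Big]. \tag{2}$$

If $f$ is differentiable and strictly convex, this field is admissible. Indeed, the inner product above is the covariance under $q$ of two strictly increasing functions of $q_k/p_k$.

To define m-RKL (Anonymous, 2027), let $a_k=q_k\log(q_k/p_k)$. Write $a_k^\pm\ge0$ for its positive and negative parts, and $S^\pm=\sum_ka_k^\pm$. Then

$$G^{\mathrm m}_k(p,q)=a_k^+-\frac{S^+}{S^-}\,a_k^-,\qquad G^{\mathrm m}(p,p)=0. \tag{3}$$

This field is sign-aligned. It is continuous because $S^->0$ for $p\neq q$ and $\|G^{\mathrm m}\|_1=2S^+$.

### 2.3 Learning from Gradients

Let $\mathcal P\subset\Delta$ be the set of possible teacher outputs and $\mathcal G$ a family of fields.

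**Definition 1 (Gradient Learner).** A *$\mathcal G$-learner* knows the prompt distribution and the teacher family. It accesses the unknown teacher through adaptively chosen *measurements*. For each one it chooses a rollout policy, which determines the law of $s$; the context may include a private random seed. It also chooses $G_s\in\mathcal G$, $q(s)\in\Delta$ and $J(s)\in\mathbb R^V$. With $\varphi(s,p)=\langle J(s),G_s(p,q(s))\rangle$, it receives

$$\mathbb E_s\varphi(s,p(s))+\sigma R\,\xi,\qquad R^2=\mathbb E_s\sup_{p\in\mathcal P}\varphi(s,p)^2<\infty, \tag{4}$$

where $\xi$ is a fresh standard Gaussian. Computation that does not involve the teacher is free. At the end it outputs a student.

Training $P$ parameters for $T$ steps with noisy versions of Eq. (1) uses $M=PT$ measurements. The architecture, initialization, horizon and optimizer are arbitrary, and auxiliary output heads are allowed. The noise is relative to the size of a single-example gradient, so it models a fresh batch of about $\sigma^{-2}$ examples. Some such restriction is needed for arbitrary learners, since an exact single-example FKL gradient reveals $p$.

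### 2.4 Single-Index Teachers and Students

Our hard teachers have prompts $x\sim N(0,I_d)$. At every prefix they output $p(x)=\pi(\langle w^*,x\rangle)$, for a link $\pi:\mathbb R\to\mathcal P$ and an unknown unit vector $w^*$. When $\pi$ is a step function, the teacher's logits form a two-layer threshold network.

A *single-index student* has logits $h(\langle w,x\rangle)$, where $\|w\|=1$ and the head $h:\mathbb R\to\mathbb R^V$ is piecewise linear. This is a two-layer ReLU network with tied first-layer weights, as in Bietti et al. (2022). On a fresh prompt, SGD updates the direction by

$$w\leftarrow\frac{w+c\,P_wx}{\|w+c\,P_wx\|},\qquad c=-\eta\,\big\langle h'(\langle w,x\rangle),G(p(x),q(x))\big\rangle, \tag{5}$$

where $P_w=I-ww^\top$. *Layerwise SGD* first trains $w$ with $h$ fixed. It then trains the knot values of $h$ by projected SGD with $w$ fixed. Each stage returns a uniformly random iterate.

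## 3 METHODOLOGY

### 3.1 The Visible Space of a Field

**Definition 2 (Visible Space).** The space $\mathrm{Vis}_{\mathcal P}(\mathcal G)$ is the linear span of the constants and the functions $p\mapsto G_k(p,q)$ on $\mathcal P$, over all $G\in\mathcal G$, $k$ and $q$. A function on $\mathcal P$ is *additive* if it has the form $\sum_k\phi_k(p_k)$.

**Lemma 1 (Visible Spaces of f-Divergences).** *Let $\mathcal P$ be finite. The visible space of FKL consists of the affine functions of $p$. That of RKL consists of the affine functions of the ratios $\log(p_k/p_l)$. Every function visible to an f-divergence is additive, and every additive function is visible to JS.*

*Proof.* By Eq. (2), the visible space is spanned by the constants and the differences $g(p_k/q_k)-g(p_l/q_l)$. This gives the first three claims. For JS, $g(p_k/q_k)=\frac12\log\frac{2q_k}{p_k+q_k}$. Let a signed measure $\nu$ on $\mathcal P$ annihilate its visible space. Since $V\ge3$, we can differentiate in $q_k$ with $q_l$ fixed. This gives $\int(p_k+q_k)^{-1}d\nu=0$ on an interval of values of $q_k$. By uniqueness of partial fractions, the $k$-th marginal of $\nu$ is zero. So $\nu$ annihilates every additive function. □

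### 3.2 Simulation or Exponential Separation

Inclusion of visible spaces is the exact criterion for comparing fields on a finite output set.

**Theorem 1 (Dichotomy).** *Let $\mathcal P$ be finite, $G$ a field, and $\mathcal F$ a family of fields.*

*(i) Suppose $\mathrm{Vis}_{\mathcal P}(G)\subseteq\mathrm{Vis}_{\mathcal P}(\mathcal F)$. Any $G$-learner with $M$ measurements at noise $\sigma$ can be simulated by an $\mathcal F$-learner with at most $|\mathcal P|M$ measurements at noise $\sigma/C$. The simulation is exact in distribution for every teacher with outputs in $\mathcal P$, and $C$ depends only on $\mathcal P$ and $\mathcal F$.*

*(ii) Suppose the inclusion fails and $G$ is admissible. For every $d\ge2$ there is a step function $\pi$ with at most $4d|\mathcal P|$ breakpoints for which the following hold.*

- *For every $w^*$ and $\varepsilon>0$, layerwise SGD with $G$ reaches expected error $\varepsilon$ in $O(d^5)$ steps. It may use one fresh prompt per step, or measurements with $\sigma\le1$. The implied constant depends on $G,\mathcal F,\mathcal P,\varepsilon$.*
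- *For uniformly random $w^*$, every $\mathcal F$-learner with $M$ measurements has expected error at least*
$$\kappa-\frac{\sqrt{|\mathcal P|M}}{2\sigma}\Big(\frac34\Big)^{d/2},$$
*where $2\kappa$ is the least total variation distance between distinct points of $\mathcal P$.*

The proof is in Appendix A.1. Together with Lemma 1, the theorem already compares the standard divergences.

The function $p_1$ is not affine in the log-ratios, and $\log(p_1/p_2)$ is not affine in $p$. Both facts are witnessed on finite sets, so each of FKL and RKL is exponentially stronger than the other on some family. Their joint visible space has bounded dimension, so JS is exponentially stronger than all their mixtures on some family. Conversely, JS simulates every f-divergence on every finite output set.

### 3.3 m-RKL: A Complete Field

**Theorem 2 (Completeness of m-RKL).** *Let $\nu$ be a finite signed measure with compact support in $\Delta$. If $\int G^{\mathrm m}(p,q)\,d\nu(p)=0$ for every $q\in\Delta$, then $\nu=0$. In particular, every function on a finite set $\mathcal P$ is visible to m-RKL, so m-RKL simulates every field in the sense of Theorem 1(i).*

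The proof, in Appendix A.2, extracts all moments of the teacher's log-probabilities from the denominator $S^-$ in Eq. (3).

The theorem also applies to any measurable link with values in a compact subset of $\Delta$. Let $H_n$ be the orthonormal Hermite polynomials and $t\sim N(0,1)$. The generative exponent of $\pi$ is the least $n\ge1$ with $\mathbb E[H_n(t)\mid\pi(t)]\not\equiv0$ (Damian et al., 2024). No field can have a nonzero Hermite coefficient of smaller positive degree. Taking $\nu(A)=\mathbb E[H_n(t)\mathbf 1\{\pi(t)\in A\}]$ shows that, for some $q$, m-RKL has a nonzero coefficient at exactly that degree.

### 3.4 A Teacher That Defeats Every f-Divergence

Fix any $p^\circ\in\Delta$ with distinct entries, and obtain $p^\bullet$ by swapping its two smallest entries. Let $\nu_+$ and $\nu_-$ be uniform on the cyclic shifts of $p^\circ$ and of $p^\bullet$, respectively. Their supports are disjoint because $V\ge3$. Let $\mathcal P$ be the union, which has $2V$ points.

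Each coordinate $p_k$ has the same law under $\nu_+$ and $\nu_-$. Our teacher outputs a point of the first set when $\langle w^*,x\rangle>0$ and a point of the second otherwise. The hidden direction is therefore exposed by the order of its two least likely tokens.

**Theorem 3 (Separation from All f-Divergences).** *Fix $V\ge3$ and $p^\circ$ as above. For every $d\ge2$ there is a step function $\pi:\mathbb R\to\mathcal P$ with at most $8dV$ breakpoints such that:*

*(i) For every $w^*$ and $\varepsilon>0$, layerwise SGD with m-RKL reaches expected accuracy $1-\varepsilon$ in $O(d^5)$ steps, from any initial direction. It may use one fresh prompt per step, or measurements with $\sigma\le1$. The implied constant depends on $p^\circ$ and $\varepsilon$.*

*(ii) For uniformly random $w^*$, every learner making $M$ measurements with arbitrary, adaptively chosen f-divergences has expected accuracy at most*
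$$\frac1V+\sqrt{2V}\Big(1+\frac{\sqrt M}{2\sigma}\Big)\Big(\frac34\Big)^{d/2}.$$

*(iii) Let $d$ be sufficiently large. Run Eq. (5) on fresh prompts, with no added noise, from $|\langle w,w^*\rangle|\le1/4$. Before each step, let the head, the step size and the f-divergence be chosen by any rule that ensures $|c|\le d^{-1/2}$ for all inputs and all teacher outputs in $\mathcal P$. With probability at least $1-e^{-d^{1/3}/20}$, the accuracy stays at most $1/V+\sqrt{2V}\,4^{-d}$ for the first $e^{d^{1/3}/20}$ steps.*

The proof is in Appendix A.3. A random initial direction satisfies the condition in (iii) with probability $1-e^{-\Omega(d)}$. The run on fresh prompts in (i) obeys the step bound in (iii). Those two parts therefore compare the same student and the same training procedure.

The lower bounds use only additivity. All points of $\mathcal P$ are permutations of one vector, so the bounds also cover a tempered teacher and mixing weights that depend on the teacher's entropy. They do not cover weights that depend nonlinearly on several probability gaps, such as those of adaptive KL (Wu et al., 2025).

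### 3.5 Sign Alignment Forces the Separation

An advantage over f-divergences is shared by almost every way of achieving sign alignment.

**Theorem 4 (Sign-Aligned Fields).** *Let $V\ge4$ and let $G$ be a continuous sign-aligned field. At least one of the following holds.*

*(a) For every $q$ there is $c(q)>0$ such that $G(p,q)=c(q)(q-p)$ on the neighborhood $U_q=\{p:p_j+q_k<1\text{ for all }j\ne k\}$ of $q$.*

*(b) For some finite $\mathcal P$, the separation of Theorem 1(ii) holds between $G$ and the family of all f-divergences.*

See Appendix A.4 for the proof.

### 3.6 Teachers with Arbitrary Outputs

The constant in Theorem 1(i) depends on $\mathcal P$. To remove this dependence, append three constant tokens to the teacher's output:

$$\tilde p=\big(\lambda p_1,\dots,\lambda p_V,\ \tfrac18,\ \tfrac18,\ \tfrac34-\lambda\big),\qquad\lambda=\frac1{8r}. \tag{6}$$

Here $r\le V$ is a positive integer. A *padded measurement* applies the field on $V+3$ tokens to $\tilde p$. Padded f-divergence gradients are still additive in $p$, so padding does not help them in Theorem 3.

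**Theorem 5 (Quantitative Completeness).** *Suppose all teacher probabilities are at least $e^{-B}$. For each $s$, let $\varphi(s,\cdot)$ be a $C^r$ function on $[0,1]^r$ of $r$ coordinates of $p$. Assume that its mixed derivatives $\partial_I\varphi$ are bounded by $K$ for all subsets $I$ of these coordinates, including $I=\emptyset$. For every $\delta>0$ there are two padded m-RKL measurements, each with*
$$R\le2^{r+4}(B+2)K,$$
*whose sum has mean within $\delta K$ of $\mathbb E_s\varphi(s,p(s))$ for every such teacher.*

The number of measurements and the noise amplification are independent of $V$. Taking $r=V$ covers the gradient of any smooth field.

The proof, in Appendix A.5, shows that rebalancing acts as an AND gate. Under-allocated tokens with negligible student mass receive the entire upward correction when no other token is under-allocated, and almost none of it otherwise. Averaging this gate reads off the joint distribution function of the teacher's probabilities.

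## 4 A WORKED EXAMPLE

Take $V=3$, $p^\circ=(0.6,0.3,0.1)$ and $q=(0.9,0.08,0.02)$. Table 1 evaluates the third coordinate of two fields.

Table 1: FKL and m-RKL on the six teacher outputs of Section 3.4, rounded.

| Law | Teacher output | FKL | m-RKL |
|---|---|---|---|
| $\nu_+$ | (0.6, 0.3, 0.1) | −0.080 | −0.085 |
| $\nu_+$ | (0.3, 0.1, 0.6) | −0.580 | −0.783 |
| $\nu_+$ | (0.1, 0.6, 0.3) | −0.280 | −0.497 |
| $\nu_+$ | **Mean** | **−0.313** | **−0.455** |
| $\nu_-$ | (0.6, 0.1, 0.3) | −0.280 | −0.274 |
| $\nu_-$ | (0.1, 0.3, 0.6) | −0.580 | −0.774 |
| $\nu_-$ | (0.3, 0.6, 0.1) | −0.080 | −0.165 |
| $\nu_-$ | **Mean** | **−0.313** | **−0.404** |

The two FKL means coincide, as they do for every f-divergence and every $q$. The m-RKL means differ by about $0.05$. By Eq. (8) below, this yields a gradient along the hidden direction whose size does not decay with $d$.

## 5 CONCLUSION

A logit field determines which statistics of the teacher survive averaging over contexts. On finite output sets, this gives an exact comparison of fields: JS is strongest among f-divergences, m-RKL is strongest among all fields, and the gap between them can be exponential under noisy gradients.

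The separations are worst-case, and we do not claim that they explain the benchmark gains reported for m-RKL. The property responsible is non-additivity, which scalar losses can also have. Per-example clipping and reuse of a batch (Dandi et al., 2024) can introduce nonlinear dependence on the teacher and lie outside our lower bounds. How much real teachers reveal through the joint arrangement of their probabilities remains an empirical question.

## A PROOFS OF STATEMENTS

### A.1 Proof of Theorem 1 (Dichotomy)

**Step 1: Simulation.** Choose a basis $1,\psi_1,\dots,\psi_D$ of $\mathrm{Vis}_{\mathcal P}(\mathcal F)$ with $\psi_j=F^{(j)}_{k_j}(\cdot,q^{(j)})$ and $F^{(j)}\in\mathcal F$. Under the hypothesis of (i), every $G$-measurement has an expansion
$$\varphi(s,\cdot)=c_0(s)+\sum_{j=1}^Dc_j(s)\psi_j.$$
Equivalence of norms gives $|c_j(s)|\,\|\psi_j\|_\infty\le C_0\max_{\mathcal P}|\varphi(s,\cdot)|$.

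On the same contexts, make one measurement for each $j$ with field $F^{(j)}$, distribution $q^{(j)}$ and $J(s)=c_j(s)e_{k_j}$. Each has scale at most $C_0R$. Add the answers and the teacher-independent number $\mathbb Ec_0(s)$. The result has the required mean. At noise level $\sigma/(C_0\sqrt{|\mathcal P|})$, its error is Gaussian with known variance at most $\sigma^2R^2$. Adding independent Gaussian noise reproduces Eq. (4), which proves (i).

**Step 2: The Link.** Under the hypothesis of (ii), some signed measure annihilates $\mathrm{Vis}_{\mathcal P}(\mathcal F)$ but not $\mathrm{Vis}_{\mathcal P}(G)$. It has total mass zero. After scaling, it equals $\nu_+-\nu_-$ for probability measures with disjoint supports.

Call $\chi$ *balanced* if $\nu_+(\chi)=\nu_-(\chi)$. The remaining steps apply to any disjointly supported pair $\nu_\pm$ with these two properties:

- Every function visible to $\mathcal F$ is balanced.
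- For some $q^0$ and some signed coordinate vector $e$, the function $\psi=\langle e,G(\cdot,q^0)\rangle$ has $\nu_+(\psi)>\nu_-(\psi)$.

We use the theorem of Stromquist & Woodall (1985): given $n$ non-atomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ intervals has measure $\alpha$ under all of them.

Apply it on $(0,\infty)$ to the normalized measures $|t|^je^{-t^2/2}dt$, $0\le j<2d$. Apply it again to their restrictions to the remaining set, and so on. This partitions $(0,\infty)$ into sets indexed by $p\in\operatorname{supp}\nu_+$, where the set for $p$ has share $\nu_+(\{p\})$ of every one of these measures. Let $\pi=p$ on that set. Treat $(-\infty,0)$ in the same way with $\nu_-$. Each application adds at most $4d$ endpoints and at most $|\mathcal P|-2$ applications are needed, so $\pi$ has at most $4d|\mathcal P|$ breakpoints.

For $t\sim N(0,1)$, any function $\chi$, and any polynomial $Q$ of degree below $2d$,

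$$\mathbb E[\chi(\pi(t))Q(t)]=\nu_+(\chi)\,\mathbb E[Q(t);t>0]+\nu_-(\chi)\,\mathbb E[Q(t);t<0]. \tag{7}$$

Thus $\pi(t)$ has law $\bar\nu=(\nu_++\nu_-)/2$. If $\chi$ is balanced, the Hermite expansion of $\chi\circ\pi-\bar\nu(\chi)$ contains only degrees $n\ge2d$. For $\psi$, Eq. (7) gives

$$\mathbb E[\psi(p(x))\,x]=\beta w^*,\qquad\beta=\frac{\nu_+(\psi)-\nu_-(\psi)}{\sqrt{2\pi}}>0. \tag{8}$$

**Step 3: One Measurement Reveals Little.** Fix a context law and a function $\varphi$, neither depending on $w^*$, with $\varphi(s,\cdot)$ balanced for every $s$. Define
$$D(w^*)=\mathbb E_s\big[\varphi(s,p(x))-\bar\nu(\varphi(s,\cdot))\big].$$
We claim that for uniform $w^*$,

$$\mathbb E_{w^*}D(w^*)^2\le|\mathcal P|\,(3/4)^dR^2. \tag{9}$$

Let $1,\chi_1,\chi_2,\dots$ be an orthonormal basis of the balanced functions in $L^2(\bar\nu)$. It has at most $|\mathcal P|$ elements. Expand

$$\varphi(s,\cdot)=c_0(s)+\sum_{j\ge1}c_j(s)\chi_j,\qquad\text{so that}\quad\sum_{j\ge1}\|c_j\|_2\le\sqrt{|\mathcal P|}\,R. \tag{10}$$

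Then $D=\sum_jT_j\bar c_j$, where $\bar c_j=\mathbb E[c_j\mid x]$ and $(T_jv)(w)=\mathbb E[v(x)\chi_j(\pi(\langle w,x\rangle))]$.

If $\chi_j\circ\pi=\sum_{n\ge2d}b_nH_n$, then $T_jT_j^*$ has kernel $\sum_nb_n^2\langle w,w'\rangle^n$ on the sphere. Since $\sum b_n^2=1$, the kernel is at most $\langle w,w'\rangle^{2d}$ in absolute value. The Schur test gives
$$\|T_j\|^2\le\mathbb E_{w'}\langle w,w'\rangle^{2d}=\prod_{i=0}^{d-1}\frac{2i+1}{d+2i}\le\Big(\frac34\Big)^d.$$
Together with Eq. (10), this proves Eq. (9).

**Step 4: The Lower Bound.** Consider the *null run*, in which every measurement is answered by $\mathbb E_s\bar\nu(\varphi(s,\cdot))+\sigma R\xi$. Its law $\mathbb P_0$ does not depend on $w^*$. Let $\mathbb P_{w^*}$ be the law of the real run. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{w^*})=\mathbb E_0\sum_{i=1}^M\frac{D_i(w^*)^2}{2\sigma^2R_i^2},$$
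where terms with $R_i=0$ are zero. By Eq. (9) and the inequalities of Pinsker and Jensen,

$$\mathbb E_{w^*}\mathrm{TV}(\mathbb P_0,\mathbb P_{w^*})\le\frac{\sqrt{|\mathcal P|M}}{2\sigma}\Big(\frac34\Big)^{d/2}. \tag{11}$$

For almost every prompt, the teachers $w^*$ and $-w^*$ output distinct points of $\mathcal P$. By the triangle inequality, any fixed student has average error at least $\kappa$ on these two. The null run therefore has expected error at least $\kappa$. Errors lie in $[0,1]$, so Eq. (11) gives the stated bound.

**Step 5: Learning the Direction.** Let $1/\delta$ be a large integer, to be chosen depending on $\varepsilon$. Constants in $O(\cdot)$ below depend on neither $d$ nor $\delta$. Choose $B$ at least $\|\log q^0\|_\infty+1$ and at least $\|\log p\|_\infty$ for all $p\in\mathcal P$. Let $\Gamma$ bound $\|G(p,q)\|_\infty$ over $p\in\mathcal P$ and student logits in $[-B,B]^V$.

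Put $L=d/\delta$ and use the head
$$h(t)=\log q^0-\alpha\,\mathrm{clip}(t,-L,L)\,e,\qquad0<\alpha\le1/L.$$
The negative gradient in $w$ on a prompt is $\alpha\,u(x)x$, where $u(x)=\mathbf 1\{|\langle w,x\rangle|<L\}\langle e,G(p(x),q(x))\rangle$. By Gaussian tails and continuity of $G$, a small enough $\alpha$ ensures $\|u-\psi\circ p\|_2\le\zeta=O(\delta^3/d^2)$, uniformly in $w$ and $w^*$. Bessel's inequality and Eq. (8) then give $\|\mathbb E[ux]-\beta w^*\|\le\zeta$.

Use step size $\gamma/\alpha$. The update normalizes $w+\gamma v$, where $v\perp w$, $\mathbb Ev=P_w\mathbb E[ux]$ and $\mathbb E\|v\|^2\le2\Gamma^2d$. This holds both for a fresh prompt and for measurements with $\sigma\le1$.

Since $\|w+\gamma v\|\ge1$, normalizing is projection onto the unit ball, and it cannot increase the distance to $w^*$. For $m=\langle w,w^*\rangle$ and its next value $m'$, this yields
$$\mathbb E[m'\mid w]\ge m+\gamma\big(\beta(1-m^2)-\zeta\big)-\gamma^2\Gamma^2d.$$
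Sum over $n=d^5/\delta^6$ steps with $\gamma=1/(\Gamma\sqrt{dn})$. A random iterate $\hat w$ satisfies
$$\mathbb E(1-m^2)\le\big(3\Gamma\sqrt{d/n}+\zeta\big)/\beta=O(\delta^3/d^2).$$
Let $\varsigma\in\{\pm1\}$ be the sign of $m$. Then $\mathbb E\|\varsigma\hat w-w^*\|^2\le2\,\mathbb E(1-m^2)=O(\delta^3/d^2)$. On fresh prompts, the coefficient in Eq. (5) obeys $|c|\le\gamma\Gamma\le d^{-1/2}$.

**Step 6: Learning the Head.** Give $h$ knots of spacing $\tau=\delta/d$ on $[-L,L]$, and keep it constant outside this interval. There are $N=O(d^2/\delta^2)$ knots, with values $\theta\in[-B,B]^{VN}$. Let $\theta^\circ$ have value $\log\pi(\varsigma t)$ at each knot $t$. Its logits equal $\log p(x)$ unless one of the following occurs:

- $|\langle\hat w,x\rangle|>L$;
- $|\langle\varsigma\hat w-w^*,x\rangle|>\tau$;
- $\langle w^*,x\rangle$ is within $2\tau$ of a breakpoint.

Each event has probability $O(\delta)$ over $\hat w$ and $x$.

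The interpolation weights are nonnegative and sum to one. Hence the stochastic gradient in $\theta$ has second moment at most $2V\Gamma^2$, in either gradient model. The parameter box has diameter $2B\sqrt{VN}$. Let $\bar g(\theta)$ be the mean gradient. The regret bound for projected gradient descent (Zinkevich, 2003), which needs no potential function, gives
$$\mathbb E\langle\bar g(\theta),\theta-\theta^\circ\rangle\le O\big(\sqrt{N/n'}\big)=O(\delta)$$
at a random iterate among $n'=N/\delta^2$ steps.

Since $G$ is bounded and sums to zero, the left side is within $O(\delta)$ of $\mathbb E\langle G(p,q),\log q-\log p\rangle$. By admissibility this integrand is nonnegative. By compactness it is at least some $c_\varepsilon>0$ whenever $\mathrm{TV}(p,q)\ge\varepsilon/2$. The expected error is therefore at most $\varepsilon/2+O(\delta/c_\varepsilon)$. Choosing $\delta$ small, independently of $d$, completes the proof. □

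### A.2 Proof of Theorem 2 (Completeness of m-RKL)

**Step 1: A Nearly Deterministic Student.** Write $y=(\log p_1,\dots,\log p_{V-1})$. Fix a positive probability vector $b\in\mathbb R^{V-1}$. Put $q_j=b_je^{-L}$ for $j<V$ and $q_V=1-e^{-L}$.

For large $L$, token $V$ is over-allocated and all others are under-allocated, throughout the support of $\nu$. With $\Lambda=L-\sum_jb_j\log b_j$, Eq. (3) becomes
$$G^{\mathrm m}_j=-S^+\,\frac{b_j(L+y_j-\log b_j)}{\Lambda+\langle b,y\rangle}\quad(j<V),\qquad S^+=-\log p_V+O(e^{-L}).$$
Since $V\ge3$, we may form
$$\frac{G^{\mathrm m}_2}{b_2}-\frac{G^{\mathrm m}_1}{b_1}=S^+\,\frac{y_1-y_2-\log(b_1/b_2)}{\Lambda+\langle b,y\rangle}.$$
Let $d\mu=-\log p_V\,d\nu$. The hypothesis implies

$$\int\frac{y_1-y_2-\log(b_1/b_2)}{\Lambda+\langle b,y\rangle}\,d\mu=O(e^{-\Lambda})\qquad(\Lambda\to\infty). \tag{12}$$

**Step 2: Extracting Moments.** The vector $y$ is bounded on the support. So for large $\Lambda$, the left side of Eq. (12) is a convergent power series in $1/\Lambda$. Exponential decay forces every coefficient to vanish. For each $n\ge0$,
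$$\int(y_1-y_2)\langle b,y\rangle^nd\mu=\log(b_1/b_2)\int\langle b,y\rangle^nd\mu.$$
Both integrals are homogeneous polynomials of degree $n$ in $b$, so the identity extends to the positive orthant. The function $\log(b_1/b_2)$ is not rational. Hence the polynomial $\int\langle b,y\rangle^nd\mu$ is identically zero, and all moments of $y$ under $\mu$ vanish.

**Step 3: Conclusion.** The coordinates of $y$ separate points of $\Delta$. By the Stone–Weierstrass theorem, $\mu=0$. Since $-\log p_V>0$, also $\nu=0$. For finite $\mathcal P$, the visible space thus has zero annihilator and equals $\mathbb R^{\mathcal P}$. □

### A.3 Proof of Theorem 3 (Separation from All f-Divergences)

**Step 1: Parts (i) and (ii).** The measures $\nu_\pm$ of Section 3.4 have equal marginals. By Lemma 1, every function visible to an f-divergence is balanced. By Theorem 2, some coordinate of m-RKL at some $q^0$ is not. So Steps 2–6 of Appendix A.1 apply, and we take the link constructed there.

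The student's top token is correct whenever $\mathrm{TV}(p,q)$ is below half the gap between the two largest entries of $p^\circ$. Markov's inequality turns the error guarantee into (i).

On $\mathcal P$, the indicator that token $k$ is most likely is a function of $p_k$. It is therefore balanced, with mean $1/V$. The accuracy of a fixed student has the form $\mathbb E_s\varphi(s,p(x))$, where each $\varphi(s,\cdot)$ is such an indicator. By Eq. (9), the null run has expected accuracy at most $1/V+\sqrt{2V}(3/4)^{d/2}$. Adding Eq. (11) proves (ii).

**Step 2: Drift of SGD.** Condition on the past. Write $m=\langle w,w^*\rangle$, $t=\langle w,x\rangle$, $t^*=\langle w^*,x\rangle$ and $y=t^*-mt$. Then $y\sim N(0,1-m^2)$ is independent of $t$, and Eq. (5) gives
$$m'=\frac{m+cy}{\sqrt{1+c^2\|P_wx\|^2}}.$$
We use the standard Gaussian identities
$$\mathbb E[H_n(t^*)\mid t]=m^nH_n(t),\qquad\mathbb E[yH_n(t^*)\mid t]=(1-m^2)\sqrt n\,m^{n-1}H_{n-1}(t).$$

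Suppose $|m|\le1/2$. Apply Eq. (10) to the accuracy indicator, whose coefficients now depend only on $t$. The first identity bounds the accuracy by $1/V+\sqrt{2V}\,4^{-d}$, for every head.

Next apply Eq. (10) to $c$, which is balanced for each $t$ and has $R\le d^{-1/2}$. The second identity gives

$$|\mathbb E[cy]|\le\sqrt{2V/d}\,\sqrt{2d}\;2^{1-2d}=4\sqrt V\,4^{-d}. \tag{13}$$

It remains to show that $|m|$ stays below $1/2$.

**Step 3: An Exponential Moment.** Call a step *good* if $|y|\le d^{1/6}$ and $\|P_wx\|^2\ge d/2$. For large $d$, a step fails to be good with probability at most $3e^{-d^{1/3}/2}$. On a good step, $|cy|\le d^{-1/3}$.

Suppose $1/4\le m\le1/2$. On a good step we have $m+cy\ge1/5$. Using $(1+a)^{-1/2}\le1-a/4$ on $[0,1]$ with $a=c^2d/2$, we get
$$m'\le m+cy-c^2d/40.$$
Put $\omega=d^{1/3}/2$. On a good step, $|\omega cy|\le1/2$, and $(\omega cy)^2\le\omega c^2d/40$ for large $d$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$,

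$$\mathbb E\big[e^{\omega(m'-m)};\text{good}\big]\le\mathbb E[1+\omega cy;\text{good}]\le1+e^{-d^{1/3}/5}. \tag{14}$$

The last inequality uses Eq. (13), and Cauchy–Schwarz on the complementary event.

**Step 4: Excursions.** Let $T\le e^{d^{1/3}/20}$. Suppose all steps are good and $m$ reaches $1/2$ by time $T$. Then there is an excursion that starts in $[1/4,\,1/4+d^{-1/3}]$ and reaches $1/2$ without falling below $1/4$.

Fix its starting time. By Eq. (14), the process $e^{\omega m_n}(1+e^{-d^{1/3}/5})^{-n}$ is a supermartingale, once it is set to zero at the first bad step and stopped on leaving $[1/4,1/2)$. The excursion therefore has probability at most
$$(1+e^{-d^{1/3}/5})^T\,e^{-\omega(1/4-d^{-1/3})}\le2e^{-d^{1/3}/8}.$$
The same argument applies to $-m$. A union bound gives total failure probability at most
$$4Te^{-d^{1/3}/8}+3Te^{-d^{1/3}/2}\le e^{-d^{1/3}/20}$$
for large $d$. This proves (iii). □

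### A.4 Proof of Theorem 4 (Sign-Aligned Fields)

If some $G_k(\cdot,q)$ fails to be additive on some finite set, then (b) follows from Lemma 1 and Theorem 1. Assume instead that each is additive on every finite set, and fix $q$.

**Step 1: Each Coordinate Depends on One Probability.** Fix $k$. Let $p$ and $p'=p+\epsilon(e_i-e_j)$ lie in $U_q$, where $\epsilon>0$ and $i,j,k$ are distinct. Choose a fourth index $l$. Both $p_i+\epsilon$ and $p'_j+\epsilon$ are below $1-q_k$.

For small $\tau>0$, there are two points of $\Delta$ with $k$-th coordinate $q_k$ that differ only in coordinates $(i,l)$, where they equal $(p_i+\epsilon,\tau)$ and $(p_i,\tau+\epsilon)$. There is a similar pair in coordinates $(j,l)$, with $p'_j$ in place of $p_i$. By sign alignment, $G_k(\cdot,q)$ vanishes at all four points.

Write $G_k(\cdot,q)=\sum_n\phi_n(p_n)$ on the set consisting of these points, $p$ and $p'$. Then
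$$\phi_i(p_i+\epsilon)-\phi_i(p_i)=\phi_l(\tau+\epsilon)-\phi_l(\tau)=\phi_j(p'_j+\epsilon)-\phi_j(p'_j).$$
Hence $G_k(p',q)=G_k(p,q)$. Each slice of $U_q$ with fixed $p_k$ is convex and relatively open, so such transfers connect any two of its points. Therefore $G_k(p,q)=g_k(p_k)$ on $U_q$, with $g_k$ continuous on an interval.

**Step 2: The Zero Sum Forces Linearity.** Near any $p\in U_q$, two coordinates $i,j$ can vary independently, with a third absorbing the change. From $\sum_kg_k(p_k)=0$ we get
$$g_i(a+\epsilon)-g_i(a)=g_j(b+\epsilon)-g_j(b)$$
for $a$ near $p_i$, $b$ near $p_j$ and small $\epsilon$. Thus the continuous functions $g_k$ are locally affine, hence affine, with a common slope. Sign alignment gives $g_k(q_k)=0$ and makes the slope negative. This is (a). □

### A.5 Proof of Theorem 5 (Quantitative Completeness)

Fix a context, and relabel so that $\varphi$ depends on $p_1,\dots,p_r$. Write $p\le u$ to mean $p_j\le u_j$ for all $j\le r$.

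**Step 1: Reduction to Orthants.** Let $u$ be uniform on $(0,2)^r$. Put $I(u)=\{j:u_j<1\}$ and
$$c(u)=(-1)^{|I(u)|}\,\partial_{I(u)}\varphi(\min(u,1)).$$
Apply the identity $\phi(a)=\phi(1)-\int_a^1\phi'$ in each coordinate. This gives

$$\varphi(p)=2^r\,\mathbb E_u\big[c(u)\mathbf 1\{p\le u\}\big],\qquad|c|\le K. \tag{15}$$

**Step 2: The AND Gate.** Let $Z$ consist of tokens $r+1,\dots,V$ and the third padding token. Take $0<\epsilon\le1/(8V)$.

Define two student distributions $q$ and $q'$. Both give mass $\lambda u_j$ to each token $j\le r$ and mass $\epsilon$ to each token in $Z$. The remaining mass $\rho$ is at least $1/2$. It goes to the first two padding tokens, split as $(\rho/2,\rho/2)$ in $q$ and as $(\rho/4,3\rho/4)$ in $q'$.

Neither of those two tokens is under-allocated in either distribution. So $q$ and $q'$ have the same negative parts $a_k^-$, and the same $a_k^+$ on $Z$. The value of $S^+$ for $q'$ exceeds that for $q$ by exactly $\rho c_0$, where $c_0=\frac34\log3-\log2>\frac18$. Eq. (3) yields

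$$\frac1{\rho c_0}\sum_{k\in Z}\big[G^{\mathrm m}_k(\tilde p,q)-G^{\mathrm m}_k(\tilde p,q')\big]=\frac{A}{A+\sum_{j\le r}a_j^-},\qquad A=\sum_{k\in Z}a_k^-. \tag{16}$$

Here $A>0$ because of the third padding token, and $A\le V\epsilon\log(1/\epsilon)$.

**Step 3: Bias.** The right side of Eq. (16) lies in $[0,1]$ and equals $1$ if $p\le u$. Otherwise some $u_j<p_j$, and
$$a_j^-=\lambda u_j\log(p_j/u_j)\ge\lambda u_j(p_j-u_j).$$
With probability at least $1-r\tau$, no $u_j$ lies in $[0,\tau]\cup[p_j-\tau,p_j]$. In that case the last expression is at least $\lambda\tau^2$. So the mean absolute difference between Eq. (16) and $\mathbf 1\{p\le u\}$ is at most
$$r\tau+\frac{V\epsilon\log(1/\epsilon)}{\lambda\tau^2}.$$
Choose $\tau$ and then $\epsilon$ to make this at most $2^{-r}\delta$. The choice is uniform in $p$.

**Step 4: The Measurements.** Include $u$ in the context as a private seed. Measure once with $q$ and $J=2^rc(u)\mathbf 1_Z/(\rho c_0)$, and once with $q'$ and $-J$. By Eqs. (15) and (16), the sum has bias at most $\delta K$.

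For either student distribution, $|\langle\mathbf 1_Z,G^{\mathrm m}\rangle|\le S^+$. Moreover, $S^+$ is at most the largest log-ratio of student to padded teacher probability, which is at most $B+2$. Since $\rho c_0\ge1/16$, each measurement has $R\le2^{r+4}(B+2)K$. □
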